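\documentclass[12pt]{amsart}

\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[left=2.0cm,right=2.0cm,top=2.5cm,bottom=3.5cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\CAT}{\mathrm{CAT}(0)}
\newcommand{\Prox}{\mathrm{Prox}}

\begin{document}

\title[On the exact rate of the proximal point algorithm]{On the exact rate of the proximal point algorithm for strongly quasiconvex functions in geodesic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the proximal point algorithm converges linearly to the minimizer of a strongly quasiconvex function in every geodesic space, with no assumption on the curvature, and we determine the exact worst-case factor. If the function has value $\gamma$, the regularization parameters are at least $c$ and $a=\gamma c/2$, this factor is $(1+a^2+\frac{a^2}{1+a})^{-1/2}$. This improves a theorem of N.\ Pischke, who obtained sublinear rates in Hadamard spaces. For small $a$, the factor is $1-\Theta(a^2)$, as opposed to $1-\Theta(a)$ under nonpositive curvature, and we show that this loss already occurs for norms arbitrarily close to a Hilbert norm. In complete hyperbolic spaces, and so in all Banach spaces, we also prove that the minimizer and the iterates exist whenever the function is lower semicontinuous.
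\end{abstract}

\maketitle

\section{Introduction}

To minimize a function $f:X\to\mathbb{R}$, the proximal point method of Martinet \cite{Mar1970} and Rockafellar \cite{Roc1976} passes from a point $x^k$ to a point
\[
x^{k+1}\in\mathrm{argmin}_{y\in X}\left\{f(y)+\frac{1}{2c_k}d^2(x^k,y)\right\},
\]
where $c_k>0$ is a regularization parameter. The definition requires only a metric $d$. The usual analysis requires much more: it shows that the distance to a minimizer decreases at each step, and this Fej\'er monotonicity is derived from an inner product or, as in the work of Ba\v{c}\'ak \cite{Bac2013} on convex functions, from nonpositive curvature.

We are concerned with the strongly quasiconvex functions of Polyak \cite{Pol1966}, which need be neither convex nor continuous. Lara \cite{Lar2022} proved that the method converges for such functions over $\mathbb{R}^n$ if $c_k\geq c>0$. Pischke \cite{Pis2024} extended this to Hadamard spaces, assuming that a minimizer $x^*$ exists, and gave explicit rates. Writing $\gamma$ for the value of strong quasiconvexity and $a=\gamma c/2$, his theorem yields
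\[
d(x^k,x^*)<\varepsilon\quad\text{for all }k\geq\left\lceil\frac{4d^2(x^0,x^*)}{a^2\varepsilon^2}\right\rceil+1,
\]
together with a rate of order $1/k$ for the function values. Earlier results on quasiconvex functions in Hadamard spaces, including strong convergence under conditions involving $\sum c_k=\infty$, are due to Khatibzadeh and Mohebbi \cite{KM2016}.

Since then, Khanh and Lara \cite{KL2025} have proved linear (that is, geometric) convergence of the iterates over $\mathbb{R}^n$, even for strongly star quasiconvex functions. Despr\'es and Pischke \cite{DP2026} have carried the sublinear rates over to equilibrium problems in Hadamard spaces and shown that the minimizer always exists there. For reflexive Banach spaces, the existence of minimizers and proximal points is due to Nam and Sharkansky \cite{NS2024}. All of the convergence results just mentioned are set in spaces of nonpositive curvature. In general metric spaces, Dello Schiavo, Maas and Pedrotti \cite{DMP2023} obtain linear rates from a Polyak--\L{}ojasiewicz inequality, but a strongly quasiconvex function need not satisfy one (see Remark \ref{rem:steps}).

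Here we remove the curvature assumption altogether. In an arbitrary geodesic space, the iterates converge to $x^*$ as soon as $\sum c_k=\infty$, and for $c_k\geq c$ we have
\[
d(x^k,x^*)=O(\rho(a)^k),\qquad f(x^k)-\min f=O(\rho(a)^{2k}),\qquad \rho(a):=\left(1+a^2+\frac{a^2}{1+a}\right)^{-1/2},
\]
with explicit constants (Theorem \ref{thm:main}). This covers closed convex subsets of arbitrary Banach spaces and of complete Riemannian manifolds of any curvature. The factor $\rho(a)$ is exact: for every $a>0$, it is attained at every step by a Lipschitz function on a compact geodesic space (Theorem \ref{thm:exact}).

Curvature does affect the speed. In Hadamard spaces, the optimal factor is $1/(1+a)$, and for $a\geq 1$ this persists in all hyperbolic spaces (Proposition \ref{pro:curv}). For small $a$, the number of steps needed per digit of accuracy is therefore of order $1/a$ in Hadamard spaces and of order $1/a^2$ in general. We show that the order $1/a^2$ is already necessary for norms on $L^2(\mathbb{R})$ which are within a factor $1+\delta$ of the Hilbert norm, for any fixed $\delta>0$ (Theorem \ref{thm:banach}). To our knowledge, these three theorems are new. We make no such claim for linear convergence in Hadamard spaces alone, which can be read off from an inequality in \cite{Pis2024}.

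In place of Fej\'er monotonicity, we prove that the Moreau envelope contracts along the iteration. Using envelopes as Lyapunov functions is a familiar device in nonconvex optimization (see e.g.\ \cite{TSP2018}). For the lower bounds, we prescribe an orbit and then interpolate a function, in the spirit of performance estimation \cite{THG2017}.

Section \ref{sec:prelim} fixes the classes of spaces. Section \ref{sec:prox} contains the existence results and the basic inequalities for proximal maps. The rates are proved in Section \ref{sec:ppa} and their optimality in Section \ref{sec:opt}.

\section{Preliminaries}\label{sec:prelim}

By a \emph{geodesic space} we mean a nonempty metric space $(X,d)$ with a selection of geodesics, that is a map $W:X\times X\times[0,1]\to X$ with $W(x,y,0)=x$, $W(x,y,1)=y$ and
\[
d(W(x,y,\lambda),W(x,y,\lambda'))=|\lambda-\lambda'|\,d(x,y).
\]
We call $W(x,y,\cdot)$ the geodesic from $x$ to $y$. Other geodesics may exist, and no continuity or consistency is required of the selection. A set is \emph{convex} if it is closed under $W$. A nonempty closed convex subset of a complete geodesic space is again such a space, so constraints need no separate treatment.

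A geodesic space is \emph{hyperbolic} in the sense of Kohlenbach \cite{Koh2005} if $W(x,y,\lambda)=W(y,x,1-\lambda)$ and
\begin{align}
d(W(x,y,\lambda),z)&\leq(1-\lambda)d(x,z)+\lambda d(y,z),\label{W1}\\
d(W(x,y,\lambda),W(z,w,\lambda))&\leq(1-\lambda)d(x,z)+\lambda d(y,w)\label{W4}
\end{align}
hold for all arguments. Convex subsets of normed spaces, with their line segments, are examples. A hyperbolic space is a \emph{$\CAT$ space} if moreover
\begin{equation}\label{CN}
d^2(W(x,y,\lambda),z)\leq(1-\lambda)d^2(x,z)+\lambda d^2(y,z)-\lambda(1-\lambda)d^2(x,y),
\end{equation}
and a \emph{Hadamard space} if it is also complete. A metric space is \emph{proper} if its closed balls are compact. We write $t_+=\max\{t,0\}$, include $0$ in $\mathbb{N}$ and abbreviate lower semicontinuous by lsc.

We will use the following case of Ekeland's variational principle.

\begin{lemma}[\cite{Eke1974}]\label{lem:ekeland}
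If $X$ is a nonempty complete metric space and $h:X\to[0,\infty)$ is lsc, then there is a $p\in X$ with $h(x)\geq h(p)-\frac12 d(x,p)$ for all $x\in X$.
\end{lemma}

\section{Strongly quasiconvex functions on geodesic spaces}\label{sec:prox}

In this section and the next, $X$ is a geodesic space and $f:X\to\mathbb{R}$ is \emph{strongly quasiconvex with value $\gamma>0$}, which means that
\begin{equation}\label{SQ}
f(z)\leq\max\{f(x),f(y)\}-\frac{\gamma}{2}\,d(x,z)\,d(z,y)\quad\text{whenever }z=W(x,y,\lambda).\tag{SQ}
\end{equation}
As $d(x,z)d(z,y)=\lambda(1-\lambda)d^2(x,y)$, this is the usual definition. For $\beta>0$, the \emph{Moreau envelope} of $f$ is
\[
f_\beta(x):=\inf_{y\in X}\left\{f(y)+\frac{1}{2\beta}d^2(x,y)\right\},
\]
and $\Prox_{\beta f}(x)$ is the set of points at which this infimum is attained.

\begin{lemma}\label{lem:min}
If $X$ is complete and $f$ is lsc and bounded below, then $f$ has exactly one minimizer.
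\end{lemma}
\begin{proof}
For $\lambda=1/2$, \eqref{SQ} gives $\frac{\gamma}{8}d^2(x,y)\leq\max\{f(x),f(y)\}-\inf f$. So there is at most one minimizer, and every minimizing sequence is Cauchy. Its limit is a minimizer since $f$ is lsc.
\end{proof}

The next lemma measures the descent of $f$ towards its minimizer. It is a metric version of an estimate known in $\mathbb{R}^n$ (see \cite{HL2025} and \cite[Corollary 16]{KL2025}). The growth condition \eqref{growth} appears for reflexive Banach spaces in \cite[Theorem 5.1]{NS2024}.

\begin{lemma}\label{lem:descent}
Let $x^*$ minimize $f$, let $y\in X$ and let $0\leq t\leq r:=d(y,x^*)$. Then
\[
\inf\{f(z)\mid d(y,z)\leq t\}\leq f(y)-\frac{\gamma}{4}(2rt-t^2).
\]
In particular,
\begin{equation}\label{growth}
f(y)-\min f\geq\frac{\gamma}{4}d^2(y,x^*).
\end{equation}
\end{lemma}
\begin{proof}
Let $t>0$ and $n\geq1$. Put $z_0=y$ and, for $1\leq i\leq n$, let $z_i$ be the point at distance $t/n$ from $z_{i-1}$ on the geodesic from $z_{i-1}$ to $x^*$. Then $d(z_i,x^*)=r-it/n$, and \eqref{SQ} gives $f(z_i)\leq f(z_{i-1})-\frac{\gamma}{2}\frac{t}{n}(r-\frac{it}{n})$. Hence $d(y,z_n)\leq t$ and
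\[
f(z_n)\leq f(y)-\frac{\gamma}{4}\left(2rt-\frac{n+1}{n}t^2\right).
\]
Now let $n\to\infty$. For \eqref{growth}, take $t=r$.
\end{proof}

In hyperbolic spaces, boundedness from below is automatic and proximal points exist. This extends the corresponding results for reflexive Banach spaces \cite{NS2024} and Hadamard spaces \cite{DP2026,Pis2024}, whose proofs use weak compactness.

\begin{proposition}\label{pro:exist}
Let $f$ be lsc and let $X$ be either proper, or complete and hyperbolic. Then $f$ has a unique minimizer and $\Prox_{\beta f}(x)\neq\emptyset$ for all $x\in X$ and $\beta>0$.
\end{proposition}
\begin{proof}
For any $p\in X$, the set $\{f\leq f(p)\}$ is bounded. Indeed, choose $\delta>0$ such that $f\geq f(p)-1$ on the closed ball $B(p,\delta)$. If $f(y)\leq f(p)$ and $d(p,y)>\delta$, then \eqref{SQ}, applied to the point at distance $\delta$ from $p$ on the geodesic to $y$, gives $\frac{\gamma}{2}\delta(d(p,y)-\delta)\leq1$. If $X$ is proper, these sublevel sets are compact and both claims follow. So let $X$ be complete and hyperbolic.

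Suppose that $\inf f=-\infty$ and fix $o\in X$. The sets $L_n=\{f\leq f(o)-n\}$ are nonempty, bounded, closed, convex and decreasing, with empty intersection. Hence $h(x):=\sup_n d(x,L_n)$ is finite, $1$-Lipschitz and everywhere positive. Take $p$ as in Lemma \ref{lem:ekeland}, choose $0<\delta<h(p)$ with $f\geq f(p)-1$ on $B(p,\delta)$, and set
\[
K_n:=\left\{x\in B(p,\delta)\;\middle|\; f(x)\leq f(p),\ d(x,L_n)\leq h(p)-\tfrac34\delta\right\}.
\]
These sets are closed and decreasing, and they are convex by \eqref{W1}, \eqref{SQ} and \eqref{W4}. They are also nonempty. Indeed, for large $n$ we have $d(p,L_n)>\delta$ and $f\leq f(p)$ on $L_n$. If then $y\in L_n$ satisfies $d(p,y)\leq h(p)+\delta/4$, the point at distance $\delta$ from $p$ on the geodesic to $y$ lies in $K_n$.

By Lemma \ref{lem:min}, $f$ has a minimizer $p_n$ over $K_n$. The values $f(p_n)$ are nondecreasing and at most $f(p)$, and \eqref{growth} in the space $K_n$ gives $\frac{\gamma}{4}d^2(p_n,p_l)\leq f(p_l)-f(p_n)$ for $l\geq n$. So $(p_n)$ converges to some $p'\in\bigcap_nK_n$. Then $h(p')\leq h(p)-\frac34\delta<h(p)-\frac12d(p',p)$, contradicting the choice of $p$. Thus $f$ is bounded below and Lemma \ref{lem:min} applies.

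Finally, let $(y_n)$ be a minimizing sequence for $f+\frac{1}{2\beta}d^2(x,\cdot)$. As $f$ is bounded below, we may pass to a subsequence along which $f(y_n)$ and $d(x,y_n)$ both converge in $\mathbb{R}$. Testing the infimum with $W(y_n,y_l,1/2)$ and using \eqref{SQ} and \eqref{W1}, we get
\[
\frac{\gamma}{8}d^2(y_n,y_l)\leq\max\{f(y_n),f(y_l)\}+\frac{1}{2\beta}\max\{d^2(x,y_n),d^2(x,y_l)\}-f_\beta(x).
\]
The right-hand side tends to $0$ as $n,l\to\infty$. So $(y_n)$ converges, and its limit lies in $\Prox_{\beta f}(x)$ since $f$ is lsc.
\end{proof}

Our rates rest on two inequalities. The first concerns the envelope and holds for arbitrary pairs of points.

\begin{lemma}\label{lem:env}
Let $x^*$ minimize $f$, let $\beta>0$ and put $\alpha=\gamma\beta/2$. Then for all $x,y\in X$:
\[
f_\beta(x)\leq f(y)+\frac{1}{2\beta}\left(d^2(x,y)-\frac{(\alpha\, d(y,x^*)-d(x,y))_+^2}{1+\alpha}\right).
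\]
\end{lemma}
\begin{proof}
Write $r=d(y,x^*)$ and $s=d(x,y)$. Since $\gamma/4=\alpha/(2\beta)$, Lemma \ref{lem:descent} and the triangle inequality give, for every $t\in[0,r]$,
\[
2\beta(f_\beta(x)-f(y))\leq(s+t)^2-\alpha(2rt-t^2)=s^2-2t(\alpha r-s)+(1+\alpha)t^2.
\]
Take $t=(\alpha r-s)_+/(1+\alpha)$.
\end{proof}

The second bounds the length of a proximal step from below. Part (1) is a form of the standard slope estimate for proximal points \cite[Lemma 3.1.3]{AGS2008}, and part (3) is implicit in \cite{Lar2022,Pis2024}.

\begin{lemma}\label{lem:step}
Let $\overline{x}\in\Prox_{\beta f}(x)$ and $f(y)\leq f(\overline{x})$. Put $\alpha=\gamma\beta/2$, $s=d(x,\overline{x})$ and $D=d(\overline{x},y)$. Then:
\begin{enumerate}[(1)]
\item $\alpha D\leq s$;
\item if $X$ is hyperbolic, then $\alpha D^2\leq s\,(d(x,y)-s)$;
\item if $X$ is a $\CAT$ space, then $(1+2\alpha)D^2\leq d^2(x,y)-s^2$.
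\end{enumerate}
\end{lemma}
\begin{proof}
Comparing $\overline{x}$ with $z=W(\overline{x},y,\lambda)$ in the proximal problem and using \eqref{SQ} yields
\[
2\alpha\lambda(1-\lambda)D^2\leq d^2(x,z)-s^2.
\]
Estimate the right-hand side by means of $d(x,z)\leq s+\lambda D$, of \eqref{W1} or of \eqref{CN}, respectively. Then divide by $\lambda$ and let $\lambda\to0$.
\end{proof}

\section{The proximal point algorithm in geodesic spaces}\label{sec:ppa}

Let $x^*$ minimize $f$, let $c_k>0$, and consider any sequence with
\begin{equation}\label{PPA}
x^{k+1}\in\Prox_{c_kf}(x^k)\quad\text{for all }k\in\mathbb{N}.\tag{PPA}
\end{equation}
Under the hypotheses of Proposition \ref{pro:exist}, such a sequence exists for every $x^0$. For other spaces, Proposition \ref{pro:inexact} treats inexact steps, which are always available. We abbreviate
\[
a_k=\frac{\gamma c_k}{2},\quad r_k=d(x^k,x^*),\quad s_k=d(x^k,x^{k+1}),\quad e_k=f(x^k)-\min f,\quad m_k=f_{c_k}(x^k)-\min f.
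\]
The following contraction is our substitute for Fej\'er monotonicity.

\begin{lemma}\label{lem:contr}
For all $k\in\mathbb{N}$, we have $0\leq e_{k+1}\leq m_k\leq e_k$ and
\[
\left(1+a_ka_{k+1}+\frac{a_{k+1}^2}{1+a_{k+1}}\right)m_{k+1}\leq m_k.
\]
\end{lemma}
\begin{proof}
Note that $1/(2c_k)=\gamma/(4a_k)$. By \eqref{PPA} and Lemma \ref{lem:step}(1) with $y=x^*$,
\begin{equation}\label{low}
m_k=e_{k+1}+\frac{s_k^2}{2c_k}\geq e_{k+1}+\frac{\gamma}{4}a_kr_{k+1}^2.
\end{equation}
Lemma \ref{lem:env} with $x=y=x^k$, and the choice $y=x^*$ in the definition of the envelope, respectively give
\begin{equation}\label{up}
m_k\leq e_k-\frac{\gamma}{4}\frac{a_k}{1+a_k}r_k^2\qquad\text{and}\qquad m_k\leq\frac{r_k^2}{2c_k}=\frac{\gamma}{4}\frac{r_k^2}{a_k}.
\end{equation}
This proves the first claim. For the second, combine \eqref{low} with both parts of \eqref{up} at the index $k+1$:
\[
m_k\geq m_{k+1}+\left(a_k+\frac{a_{k+1}}{1+a_{k+1}}\right)\frac{\gamma}{4}r_{k+1}^2\geq m_{k+1}+\left(a_k+\frac{a_{k+1}}{1+a_{k+1}}\right)a_{k+1}m_{k+1}.\qedhere
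\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ be a complete geodesic space and let $f:X\to\mathbb{R}$ be lsc, strongly quasiconvex with value $\gamma>0$ and bounded below, the last condition being automatic if $X$ is hyperbolic or proper. Then $f$ has a unique minimizer $x^*$. Let $(x^k)$ satisfy \eqref{PPA} and let $b\geq d^2(x^0,x^*)$.
\begin{enumerate}[(1)]
\item If $c_k\geq c>0$ for all $k$, then with
\[
a=\frac{\gamma c}{2}\quad\text{and}\quad\rho=\rho(a)=\left(1+a^2+\frac{a^2}{1+a}\right)^{-1/2}
\]
we have, for all $k\in\mathbb{N}$,
\[
d^2(x^{k+1},x^*)\leq\frac{b\,\rho^{2k}}{a(1+a)}\quad\text{and}\quad f(x^{k+1})-\min f\leq f_{c_k}(x^k)-\min f\leq\frac{b\,\rho^{2k}}{2c}.
\]
\item For arbitrary $c_k>0$ and all $n\geq1$,
\[
d^2(x^n,x^*)\leq\frac{16\,b}{\gamma^2c_0\sum_{k<n}c_k}.
\]
In particular, $x^k\to x^*$ if $\sum c_k=\infty$. Further, $f(x^k)\to\min f$ if $\sum c_k^2=\infty$.
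\end{enumerate}
\end{theorem}
\begin{proof}
The claims on existence are Lemma \ref{lem:min} and Proposition \ref{pro:exist}. By \eqref{up}, we have $m_0\leq b/(2c_0)$.

(1) As $a_k\geq a$ and $t\mapsto t^2/(1+t)$ is increasing on $[0,\infty)$, Lemma \ref{lem:contr} gives $m_{k+1}\leq\rho^2m_k$. Hence
\[
e_{k+1}\leq m_k\leq\frac{b\rho^{2k}}{2c}=\frac{\gamma}{4}\frac{b\rho^{2k}}{a}.
\]
By \eqref{low} and \eqref{growth}, also $m_k\geq\frac{\gamma}{4}(1+a)r_{k+1}^2$, which gives the bound on the distances.

(2) Let $k<n$. Both $f(x^n)$ and $f(x^*)$ are at most $f(x^{k+1})$, so Lemma \ref{lem:step}(1) yields
\[
r_n\leq d(x^{k+1},x^n)+d(x^{k+1},x^*)\leq\frac{2s_k}{a_k}.
\]
Consequently,
\[
\frac{\gamma^2c_k}{32}r_n^2\leq\frac{s_k^2}{2c_k}=m_k-e_{k+1}\leq m_k-m_{k+1},
\]
and summing over $k<n$ proves the estimate. If $\sum c_k^2=\infty$, then $\sum a_k^2/(1+a_k)=\infty$, so that $e_{k+1}\leq m_k\to0$ by Lemma \ref{lem:contr}.
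\end{proof}

\begin{remark}
Once $x^*$ and the iterates exist, the proof uses neither completeness nor lower semicontinuity. Part (1) uses \eqref{SQ} only along geodesics ending at $x^*$, so it also holds for the metric analogue of the strongly star quasiconvex functions of \cite{KL2025}.
\end{remark}

\begin{remark}\label{rem:steps}
On $X=[0,\infty)$, the function $f(t)=\gamma t^2/4$ satisfies \eqref{SQ}, since $y^2-z^2\geq2(y-z)(z-x)$ for $0\leq x\leq z\leq y$. Here $x^{k+1}=x^k/(1+a_k)$, so the condition $\sum c_k=\infty$ is necessary for convergence to $x^*$.

That condition does not suffice for the function values. Take $\gamma=4$, $f(0)=0$ and $f(t)=1+t^2$ for $t>0$, and define $c_k$ by $(1+a_k)^2=(k+2)/(k+1)$, so that $\sum c_k=\infty$. The $k$-th step maps $x$ to $x/(1+a_k)$ whenever $x^2>a_k(1+a_k)$. Hence $x^k=(k+1)^{-1/2}$ satisfies \eqref{PPA}, while $f(x^k)>1$ for all $k$. As $f'(t)^2/f(t)\to0$ for $t\downarrow0$, this function also satisfies no Polyak--\L{}ojasiewicz inequality.
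\end{remark}

The contraction is stable under errors, which need not be summable.

\begin{proposition}\label{pro:inexact}
Let $x^*$ minimize $f$, let $c_k=c$ for all $k$, and let $a,\rho$ be as in Theorem \ref{thm:main}. Instead of \eqref{PPA}, suppose that
\[
f(x^{k+1})+\frac{1}{2c}d^2(x^k,x^{k+1})\leq f_c(x^k)+\varepsilon_k^2
\]
with $\varepsilon_k\geq0$. If $\varepsilon_k\to0$, then $x^k\to x^*$ and $f(x^k)\to\min f$. If $\sum\rho^{-k}\varepsilon_k<\infty$, then $d(x^k,x^*)=O(\rho^k)$ and $f(x^k)-\min f=O(\rho^{2k})$.
\end{proposition}
\begin{proof}
Lemma \ref{lem:env} with $x=x^k$ and $y=x^{k+1}$ gives $ar_{k+1}\leq s_k+\sqrt{2c(1+a)}\,\varepsilon_k$. The inequalities \eqref{up} hold at arbitrary points, and so
\[
\rho^{-2}m_{k+1}\leq e_{k+1}+\frac{a^2r_{k+1}^2}{2c}\leq e_{k+1}+\left(\frac{s_k}{\sqrt{2c}}+\sqrt{1+a}\,\varepsilon_k\right)^2.
\]
By assumption, $e_{k+1}+s_k^2/(2c)\leq m_k+\varepsilon_k^2$. The triangle inequality in $\mathbb{R}^2$ therefore yields
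\[
\sqrt{m_{k+1}}\leq\rho\left(\sqrt{m_k}+(1+\sqrt{1+a})\,\varepsilon_k\right).
\]
Both claims follow by iterating this and using $\frac{\gamma}{4}r_{k+1}^2\leq e_{k+1}\leq m_k+\varepsilon_k^2$.
\end{proof}

For comparison, we record what convexity properties of the metric add.

\begin{proposition}\label{pro:curv}
Let $x^*$ minimize $f$ and let $(x^k)$ satisfy \eqref{PPA}. If $X$ is a $\CAT$ space, or if $X$ is hyperbolic and $a_k\geq1$, then
\[
d(x^{k+1},x^*)\leq\frac{d(x^k,x^*)}{1+a_k}.
\]
The first example in Remark \ref{rem:steps} attains equality.
\end{proposition}
\begin{proof}
Assume $r_{k+1}>0$ and apply Lemma \ref{lem:step} with $y=x^*$. Part (1) gives $s_k\geq a_kr_{k+1}$. In a $\CAT$ space, part (3) then gives $r_k^2\geq(1+2a_k+a_k^2)r_{k+1}^2$. If $X$ is hyperbolic and $a_k\geq1$, then also $s_k\geq r_{k+1}$, and part (2) gives
\[
r_k\geq s_k+\frac{a_kr_{k+1}^2}{s_k}=(1+a_k)r_{k+1}+\frac{(s_k-r_{k+1})(s_k-a_kr_{k+1})}{s_k}\geq(1+a_k)r_{k+1}.\qedhere
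\]
\end{proof}

\section{Optimality of the rates}\label{sec:opt}

We now fix $\gamma,c>0$, put $a=\gamma c/2$ and take $c_k=c$ for all $k$. Replacing $(f,\gamma,c)$ by $(2cf,4a,1/2)$ changes neither $a$ nor the proximal map. In the constructions, we therefore assume that
\[
c=1/2\quad\text{and}\quad\gamma=4a,
\]
so that a proximal step from $x$ minimizes $f+d^2(x,\cdot)$.

\subsection{An extremal geodesic space}

Write $\rho=\rho(a)$. Since $1+a^2\leq\rho^{-2}\leq(1+a)^2$, we have
\begin{equation}\label{rho}
a\rho\leq1\leq(1+a)\rho\leq2.
\end{equation}
Let $\norm{\cdot}$ be the supremum norm, and let $X$ be the set of nondecreasing sequences $w=(w_k)_{k\in\mathbb{N}}$ in $[0,1]$ with
\[
\norm{w}\leq\max\{w_k,\rho^{k+1}\}\quad\text{for all }k.
\]
The set $X$ is closed in $\ell^\infty$, and it is totally bounded because $0\leq\norm{w}-w_k\leq\rho^{k+1}$. So it is compact. It is also closed under coordinatewise maxima, denoted by $\vee$, and under the coordinatewise maps $w\mapsto(w-t)_+$ for $t\geq0$. We can thus define
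\[
W(x,y,\lambda):=(x-\lambda D)_+\vee(y-(1-\lambda)D)_+,\qquad D=\norm{x-y},
\]
a variant of the segments of tropical convexity \cite{DS2004}. This curve runs from $x$ to $y$ and is $D$-Lipschitz in $\lambda$, so it is a geodesic. Also, $W(x,y,\lambda)=W(y,x,1-\lambda)$.

The function is modeled on the case of equality in Lemma \ref{lem:env}. For $r>0$ and $v,u\in\mathbb{R}$, let
\[
H_r(v,u):=r^2-(r-v)^2+\frac{(au+v-r)_+^2}{1+a},\qquad\text{and set}\qquad f(w):=\sup_{k\in\mathbb{N}}H_{\rho^k}(w_k,\norm{w}).
\]
The functions $H_r$ with $r\leq1$ vanish at $(0,0)$ and are uniformly Lipschitz on $[0,1]^2$. So $f$ is Lipschitz and $f(0)=0$. Expanding the squares gives
\begin{equation}\label{diag}
H_r(u,u)=au^2+\frac{r^2}{1+a}\quad\text{if }(1+a)u\geq r.
\end{equation}
If $w\in X$ is nonzero, then $w_k=\norm{w}$ for all large $k$. Hence $f(w)\geq a\norm{w}^2$ on $X$, and $x^*=0$ is the minimizer of $f$.

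\begin{lemma}\label{lem:H}
The function $H=H_r$ is continuously differentiable and satisfies:
\begin{enumerate}[(1)]
\item $\partial_vH+\partial_uH=2\max\{r-v,au\}$, and so $H(v-m,u-m)\leq H(v,u)-2am(u-m)$ for $m\geq0$;
\item $H$ is nondecreasing on $\{v\leq u\}$ for the componentwise order;
\item if $0\leq v\leq u\leq\rho r$, then $r-v\geq a(\rho r-v)$ and $\partial_vH-\partial_uH\geq2a(\rho r-u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $t=(au+v-r)_+/(1+a)$, we have $\partial_vH=2(r-v+t)$ and $\partial_uH=2at\geq0$. This gives the identity in (1), and the inequality follows by integration. On the convex set $\{v\leq u\}$, we have
\[
\partial_vH\geq2\left(r-v+\frac{au+v-r}{1+a}\right)=\frac{2a(r+u-v)}{1+a}\geq\frac{2ar}{1+a},
\]
which gives (2). The first inequality in (3) is affine in $v$ and holds at $v=\rho r$ and, by \eqref{rho}, at $v=0$. If $t=0$, it implies the second one. If $t>0$, then $\partial_vH+\partial_uH=2au$, and by \eqref{rho}
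\[
\partial_vH-\partial_uH=2\partial_vH-2au\geq\frac{4ar}{1+a}-2au\geq2a(\rho r-u).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fSQ}
The function $f$ is strongly quasiconvex on $X$ with value $4a$.
\end{lemma}
\begin{proof}
Let $z=W(x,y,\lambda)$, $D=\norm{x-y}$, $\tau=\lambda D$, $\sigma=D-\tau$ and $F=\max\{f(x),f(y)\}$. As $x$ and $y$ are nonnegative, $D\leq\max\{\norm{x},\norm{y}\}$. Hence
\[
z_k=\max\{x_k-\tau,\,y_k-\sigma,\,0\}\quad\text{and}\quad\norm{z}=\max\{\norm{x}-\tau,\,\norm{y}-\sigma\}.
\]
Fix $k$ and write $r=\rho^k$ and $H=H_r$. We have to show that $H(z_k,\norm{z})\leq F-2a\tau\sigma$. If $z_k=0$, then $\norm{z}\leq\rho r$, so that $H(z_k,\norm{z})=0$ by \eqref{rho}, while $F\geq aD^2\geq2a\tau\sigma$. So let $z_k>0$. By symmetry, we may assume $x_k\geq y_k$.

\emph{Case 1: $\norm{x}\geq\norm{y}$.} With $m=\min\{\tau,\sigma\}$, we have $z_k\leq x_k-m$ and $\norm{z}\leq\norm{x}-m$. Since $D\leq\norm{x}$, parts (2) and (1) of Lemma \ref{lem:H} give
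\[
H(z_k,\norm{z})\leq H(x_k-m,\norm{x}-m)\leq f(x)-2am(D-m)\leq F-2a\tau\sigma.
\]

\emph{Case 2: $\norm{x}<\norm{y}$ and $z_k=y_k-\sigma$.} From $y_k-\sigma\geq x_k-\tau$ we get $\sigma\leq\tau$, and so $\norm{z}=\norm{y}-\sigma$. Since $D\leq\norm{y}$, Lemma \ref{lem:H}(1) gives $H(z_k,\norm{z})\leq f(y)-2a\sigma(D-\sigma)\leq F-2a\tau\sigma$.

\emph{Case 3: $\norm{x}<\norm{y}$ and $z_k=x_k-\tau$.} Here $\norm{y}>x_k\geq y_k$, so $\norm{y}\leq\rho r$ by the definition of $X$. We have $x_j-y_j\leq\norm{x}$ for all $j$. By monotonicity, $y_j-x_j\leq y_k\leq\norm{x}$ for $j\leq k$ and $y_j-x_j\leq\rho r-x_k$ for $j>k$. Thus
\begin{equation}\label{Dbound}
D\leq\max\{\norm{x},\rho r-x_k\}.
\end{equation}
For $s\in[0,\tau]$, put $v(s)=x_k-s$ and $u(s)=\max\{\norm{x}-s,\norm{y}-D+s\}$. This piecewise affine path runs from $(x_k,\norm{x})$ to $(z_k,\norm{z})$ and satisfies $0\leq v(s)\leq u(s)\leq\rho r$. Let $\psi(s)=H(v(s),u(s))$. On the piece where $u(s)=\norm{x}-s$, parts (1) and (3) of Lemma \ref{lem:H} together with \eqref{Dbound} give
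\[
-\psi'(s)=2\max\{r-v(s),au(s)\}\geq2a\max\{\rho r-x_k,\norm{x}-s\}\geq2a(D-s).
\]
On the piece where $u(s)=\norm{y}-D+s$, part (3) gives $-\psi'(s)\geq2a(\rho r-u(s))\geq2a(D-s)$. As $D-s\geq\sigma$, we conclude that $\psi(\tau)\leq\psi(0)-2a\tau\sigma\leq F-2a\tau\sigma$.
\end{proof}

\begin{theorem}\label{thm:exact}
For all $\gamma,c>0$, there are a compact geodesic space $X$, a Lipschitz function $f:X\to\mathbb{R}$ which is strongly quasiconvex with value $\gamma$, and a sequence $(x^j)$ satisfying \eqref{PPA} with $c_j=c$, such that for all $j\in\mathbb{N}$
\[
d(x^j,x^*)=\rho^j,\qquad f_c(x^j)-\min f=\frac{\rho^{2j}}{2c},\qquad f(x^j)-\min f=\left(a+\frac{1}{1+a}\right)\frac{\rho^{2j}}{2c},
\]
where $a=\gamma c/2$ and $\rho=\rho(a)$. In particular, $\rho$ cannot be replaced by a smaller number in either estimate of Theorem \ref{thm:main}(1), even if the constants are allowed to depend on $X$, $f$ and the sequence.
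\end{theorem}
\begin{proof}
Take $X$ and $f$ as above. Let $x^0=(1,1,\dots)$ and
\[
x^{j+1}_k:=\begin{cases}(x^j_k-a\rho^{j+1})_+&\text{if }k\leq j,\\ \rho^{j+1}&\text{if }k>j.\end{cases}
\]
By \eqref{rho}, we have $0\leq\rho^j-a\rho^{j+1}\leq\rho^{j+1}$. By induction, $x^j$ is therefore nondecreasing with $x^j_k=\rho^j$ for $k\geq j$. It follows that $x^j\in X$, $\norm{x^j}=\rho^j$ and $\norm{x^j-x^{j+1}}=a\rho^{j+1}$. Put
\[
E:=a+\frac{1}{1+a}=1+\frac{a^2}{1+a}=\rho^{-2}-a^2.
\]

We claim that $f(x^j)=E\rho^{2j}$. Write $P_{k,j}=H_{\rho^k}(x^j_k,\rho^j)$. For $k\geq j$, \eqref{diag} gives $P_{k,j}\leq E\rho^{2j}$, with equality for $k=j$. For $k<j$, we have
\[
h_{k,j}:=\rho^k-x^j_k\geq a\rho^{k+1}\geq a\rho^j,\quad\text{and hence}\quad P_{k,j}=\rho^{2k}-h_{k,j}^2.
\]
We show $P_{k,j}\leq E\rho^{2j}$ by induction on $j>k$. First, $P_{k,k+1}=\rho^{2k}-a^2\rho^{2k+2}=E\rho^{2k+2}$. In the step from $j$ to $j+1$, either $x^{j+1}_k=0$, and then $P_{k,j+1}=0$, or $h_{k,j+1}=h_{k,j}+a\rho^{j+1}$. In the latter case, using \eqref{rho},
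\[
P_{k,j}-P_{k,j+1}\geq(2a^2\rho+a^2\rho^2)\rho^{2j}\geq\left(\frac{a^2}{1+a}+a^2\rho^2\right)\rho^{2j}=E(1-\rho^2)\rho^{2j}.
\]
This proves the claim.

Finally, $x^j_j=\rho^j$, so that every $w\in X$ satisfies
\[
f(w)+\norm{w-x^j}^2\geq H_{\rho^j}(w_j,\norm{w})+(\rho^j-w_j)^2\geq\rho^{2j}.
\]
At $w=x^{j+1}$, the left-hand side equals $(E+a^2)\rho^{2j+2}=\rho^{2j}$. Thus $x^{j+1}\in\Prox_{cf}(x^j)$ and $f_c(x^j)=\rho^{2j}$, as required for $c=1/2$.
\end{proof}

\subsection{Norms close to a Hilbert norm}

The preceding example uses a special selection of geodesics, and its proximal steps are not unique. We now show that the order $1-\Theta(a^2)$ also occurs with ordinary line segments and unique steps. Let $|\cdot|$ and $\ip{\cdot}{\cdot}$ be the norm and inner product of the real space $L^2=L^2(\mathbb{R})$. We first construct the orbit from translates of a tent function.

\begin{lemma}\label{lem:orbit}
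For every $\delta\in(0,1/4]$, there is a $\sigma_0\in(0,1]$ such that the following holds for all sufficiently small $\varepsilon>0$. With $M=\sigma_0/\varepsilon$ and $q=(1-4/M^2)^{1/2}$, there are $x^k,\varphi_k\in L^2$ such that, writing $s_k=|x^k-x^{k+1}|$, for all $j,k,n\in\mathbb{N}$:
\begin{enumerate}[(1)]
\item $|x^k|=q^k|x^0|$ and $s_k=q^ks_0$, where $0<|x^0|\leq1$ and $s_0\geq\varepsilon$;
\item $|\varphi_k|\leq1+\delta$, $\ip{\varphi_k}{x^k-x^{k+1}}=s_k$ and $|\ip{\varphi_k}{x^j-x^{j+1}}|\leq s_j$;
\item $\ip{\varphi_k}{x^{k+1}-x^{k+1+n}}\geq0.9\,s_k\min\{n,M\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi(t)=(1-|t|)_+$ and $(S_\sigma w)(t)=w(t-\sigma)$. Consider the unit vectors $T_0=\chi'/\sqrt2$ and $N_0=\frac12\mathbf{1}_{[-2,2]}$, and let $g_0=T_0+\delta N_0$. For $\sigma\geq0$,
\[
\ip{g_0}{\chi-S_\sigma\chi}=\frac{1}{\sqrt2}\int_0^1\big(\chi(t-\sigma)-\chi(t+\sigma)\big)\,dt+\frac{\delta}{2}\int_2^\infty\chi(t-\sigma)\,dt.
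\]
Both terms are nonnegative and continuous in $\sigma$. The first is positive for $0<\sigma<2$. The second is positive for $\sigma>1$ and constant for $\sigma\geq3$. Their sum has right derivative $\ip{g_0}{\chi'}=\sqrt2$ at $0$. So we can fix $\sigma_0\in(0,1]$ with
\begin{equation}\label{limit}
\ip{g_0}{\chi-S_\sigma\chi}\geq0.95\sqrt2\min\{\sigma,\sigma_0\}\quad\text{for all }\sigma\geq0.
\end{equation}

For $\varepsilon<\sigma_0/2$, let $\omega(t)=q^{t/\varepsilon}$ and $x^k:=\omega\,S_{k\varepsilon}\chi$, so that $x^{k+l}=q^kS_{k\varepsilon}x^l$. Let $T$ and $N$ be the unit vectors in the directions of $x^0-x^1$ and $\omega^{-1}\mathbf{1}_{[-2,2]}$, and put $\varphi_k:=S_{k\varepsilon}(T+\delta N)$. As $\varepsilon\to0$, we have $\log q=O(\varepsilon^2)$, so $\omega\to1$ locally uniformly. Also $(\chi-S_\varepsilon\chi)/\varepsilon\to\chi'$ in $L^2$. Therefore
\[
|x^0|\to|\chi|=\sqrt{2/3},\qquad s_0/\varepsilon\to\sqrt2,\qquad T\to T_0,\qquad N\to N_0.
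\]
This gives (1) for small $\varepsilon$.

For (2), the bound on $|\varphi_k|$ is clear, and $\ip{\varphi_k}{x^j-x^{j+1}}=s_j\ip{T+\delta N}{S_\sigma T}$ with $\sigma=(j-k)\varepsilon$. The vector $S_\sigma T$ is a multiple of $\omega(S_\sigma\chi-S_{\sigma+\varepsilon}\chi)$. If $|\sigma|\leq1/2$, both tents are supported in $[-2,2]$ and have the same integral, so $\ip{N}{S_\sigma T}=0$. Then the claims follow from $|T|=1$. For $|\sigma|>1/2$, we use that
\[
\ip{T_0}{S_\sigma T_0}=\begin{cases}1-\frac32|\sigma|&\text{if }|\sigma|\leq1,\\ -(1-\frac12|\sigma|)_+&\text{if }|\sigma|\geq1.\end{cases}
\]
It follows that $|\ip{T+\delta N}{S_\sigma T}|\leq\frac12+2|T-T_0|+\delta\leq1$ for small $\varepsilon$, uniformly in $|\sigma|>1/2$.

For (3), let $g=S_{-\varepsilon}(\omega(T+\delta N))$, so that the left-hand side equals $q^k\ip{g}{\chi-S_{n\varepsilon}\chi}$. We have $g\to g_0$ in $L^2$ as $\varepsilon\to0$, and
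\[
|\chi-S_\sigma\chi|\leq2\min\{\sigma,1\}\leq\frac{2}{\sigma_0}\min\{\sigma,\sigma_0\}.
\]
For small $\varepsilon$, \eqref{limit} thus implies $\ip{g}{\chi-S_\sigma\chi}\geq0.9\,(s_0/\varepsilon)\min\{\sigma,\sigma_0\}$ for all $\sigma\geq0$. Take $\sigma=n\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:banach}
For every $\delta>0$, there are $C,a_0>0$ with $Ca_0^2<1$ and the following property. Whenever $a=\gamma c/2\leq a_0$, there are a norm $\norm{\cdot}$ on $L^2$ with $|\cdot|\leq\norm{\cdot}\leq(1+\delta)|\cdot|$, an lsc function $f:L^2\to\mathbb{R}$ and a sequence $(x^k)$ such that, in the space $(L^2,\norm{\cdot})$, the function $f$ is strongly quasiconvex with value $\gamma$ and, for all $k$,
\[
\Prox_{cf}(x^k)=\{x^{k+1}\}\quad\text{and}\quad\norm{x^k-x^*}\geq\frac{(1-Ca^2)^k}{1+\delta}\norm{x^0-x^*}>0.
\]
\end{theorem}
\begin{proof}
We may assume $\delta\leq1/4$. For small $a$, apply Lemma \ref{lem:orbit} with $\varepsilon=160a/\sigma_0$ and define
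\[
\norm{w}:=\max\Big\{|w|,\ \sup_k|\ip{\varphi_k}{w}|\Big\}.
\]
By part (2) of that lemma, $|\cdot|\leq\norm{\cdot}\leq(1+\delta)|\cdot|$ and $\norm{x^k-x^{k+1}}=s_k$. Put
\begin{gather*}
Q_k(w):=2s_k\ip{\varphi_k}{w-x^{k+1}}+4a|w-x^{k+1}|^2,\qquad\theta_k(t):=t-\frac{(-t)_+^2}{4s_k^2},\\
E_k:=\frac94\sum_{i\geq k}s_i^2,\qquad F_k:=E_{k+1}+\theta_k\circ Q_k,\qquad f:=\sup_kF_k.
\end{gather*}
Then $f$ is lsc, and it is finite since $F_k\leq E_0+Q_k$ and $s_k,\varphi_k,x^k$ are bounded. As $4a|\cdot|^2\geq2a\norm{\cdot}^2$, each quadratic $Q_k$ is strongly quasiconvex with value $4a$ for $\norm{\cdot}$. This property passes to $F_k$ because $\theta_k'\geq1$, and then to the supremum $f$.

We claim that $F_k(x^j)\leq E_j$ for all $j,k$. For $j=k+1$, equality holds. For the other cases, note that $|x^i-x^l|\leq2q^i\leq2s_i/\varepsilon$ whenever $i\leq l$. If $j\leq k$, this gives
\[
|x^j-x^{k+1}|^2=\sum_{i=j}^k\left(|x^i-x^{k+1}|^2-|x^{i+1}-x^{k+1}|^2\right)\leq\frac{4}{\varepsilon}\sum_{i=j}^ks_i^2.
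\]
By Lemma \ref{lem:orbit}(2), and since $s_k\leq s_i$ for $i\leq k$ and $16a/\varepsilon\leq0.1$, we get
\[
\theta_k(Q_k(x^j))\leq Q_k(x^j)\leq\left(2+\frac{16a}{\varepsilon}\right)\sum_{i=j}^ks_i^2\leq E_j-E_{k+1}.
\]
If $j=k+1+n$ with $n\geq1$, put $m=\min\{n,M\}$. Then $|x^j-x^{k+1}|\leq s_k\min\{n,2/\varepsilon\}$, which is at most $2s_k/\varepsilon$ and at most $2s_km/\sigma_0$. Hence
\[
4a|x^j-x^{k+1}|^2\leq\frac{16a}{\sigma_0\varepsilon}s_k^2m=0.1\,s_k^2m,
\]
and Lemma \ref{lem:orbit}(3) gives $Q_k(x^j)\leq-1.7\,s_k^2m$. Therefore
\[
-\theta_k(Q_k(x^j))\geq(1.7\,m+0.72\,m^2)s_k^2\geq\frac94s_k^2\min\left\{n,\frac{M^2}{4}\right\}\geq E_{k+1}-E_j.
\]
Here the second inequality is checked separately for $m=n$ and $m=M$, and the third uses $\sum_{i\geq0}q^{2i}=M^2/4$. This proves the claim, and so $f(x^{k+1})=E_{k+1}$ for all $k$.

Now let $w\neq x^{k+1}$ and $h=\norm{w-x^k}$. Then $\ip{\varphi_k}{w-x^{k+1}}\geq s_k-h$, so that $Q_k(w)>2s_k(s_k-h)$. As $\theta_k$ is strictly increasing,
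\[
f(w)+h^2>E_{k+1}+2s_k(s_k-h)-(s_k-h)^2+h^2=f(x^{k+1})+\norm{x^{k+1}-x^k}^2.
\]
Thus $\Prox_{cf}(x^k)=\{x^{k+1}\}$. By Theorem \ref{thm:main}, the minimizer of $f$ is $x^*=\lim x^k=0$. Finally, $\norm{x^k}\geq q^k|x^0|\geq q^k\norm{x^0}/(1+\delta)$ and $q\geq q^2=1-Ca^2$ with $C=4\cdot160^2/\sigma_0^4$.
\end{proof}

\begin{remark}
The function in Theorem \ref{thm:banach} is also strongly quasiconvex with value $\gamma$ for the Hilbert norm. If the proximal steps are taken in that norm, then by Proposition \ref{pro:curv} the same function is minimized with the factor $1/(1+a)$. The slowdown is thus caused solely by the small change of norm.
\end{remark}

\begin{remark}
The optimal factor is now known for all $a>0$ in geodesic spaces and in Hadamard spaces. For the intermediate class of hyperbolic spaces, it equals $1/(1+a)$ if $a\geq1$ and is $1-\Theta(a^2)$ as $a\to0$. We have not determined its exact value for $a<1$.
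\end{remark}

\end{document}
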